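# Which Dependent Sequences Preserve Learnability?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A problem that is learnable from i.i.d. samples remains learnable from a stationary β-mixing sequence. Weaker assumptions suffice for many particular problems, and we ask whether they suffice for all. We construct one problem with zero-one loss that an empirical risk minimizer learns from i.i.d. samples at rate $O(\sqrt{\ln n/n})$. On this problem, every algorithm has worst-case excess risk at least 1/2, at every sample size, under every sequence whose pairs are singular with respect to independent pairs. Similar problems exist for longer tuples. For Markov chains we obtain an exact answer: an ergodic aperiodic chain preserves the learnability of all problems if and only if it is β-mixing. We also treat families of chains and Gaussian sequences. Uniform convergence does not detect the obstruction, since there is a chain that preserves uniform convergence at the i.i.d. rate and still destroys learnability.

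**Keywords:** Learning theory, learnability, β-mixing sequence, Markov chain, sample compression, uniform convergence

## 1. Introduction

A learning problem is learnable if one algorithm approaches the optimal risk at a rate that does not depend on the distribution. In binary classification this is equivalent to uniform convergence of the empirical risk. The general learning setting is richer: it contains learnable problems without uniform convergence, and stability takes over as the characterizing property (Shalev-Shwartz et al., 2010).

Gao et al. (2016) studied this setting for samples from a stationary β-mixing sequence. They recall the opinion of Vidyasagar (2002) that β-mixing is "just the right" assumption for retaining learning guarantees, and they leave other kinds of dependence open. The usual evidence for that opinion is that β-mixing is sufficient. We ask for the converse, one sequence at a time: *given a dependent sequence, is there a learnable problem that cannot be learned from it?* Making a particular algorithm overfit does not answer this question. The problem must defeat every algorithm under the given dependence, and yet be learnable under every i.i.d. distribution.

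We show that a single problem defeats all sequences whose $m$-tuples are singular with respect to the product measure. For families of stationary Markov chains, the problem with $m=2$ is a complete test:

$$\text{All learnable problems stay learnable}\iff\text{One fixed problem stays learnable}\iff\text{Uniform Cesàro β-mixing}.$$

The sample complexity of this problem lies, up to constant factors, between two total-variation mixing times of the given chain. Outside the Markov case, we prove that an absolute continuity condition suffices for a learner that observes the driving sequence. This gives an exact criterion for ergodic Gaussian sequences.

### 1.1. Related Work

Nobel and Dembo (1993), Yu (1994) and Karandikar and Vidyasagar (2002) transferred uniform convergence to β-mixing sequences. Gao et al. (2016) related learnability under β-mixing to average stable asymptotic empirical risk minimization. Steinwart et al. (2009) and Abélès et al. (2025) obtained guarantees under weaker assumptions, using properties of the algorithm or of the loss. Adams and Nobel (2010) proved uniform convergence, without a rate, for countable VC classes under each ergodic process. Hanneke (2021) characterized the processes that admit consistency for every target function, again without a uniform rate. Dawid and Tewari (2020) related learnability under all processes to online learnability.

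The negative results that we know construct an unfavorable process. Nobel (1995) does so for uniform convergence, and Nagaraj et al. (2020) do so for regression from a Markov chain. Here the process is given, the problem is fixed in advance, and the lower bound applies to all algorithms. Example 1 shows that no VC class could serve as this problem.

Our problem has the form of the expectation maximization problems of Ben-David et al. (2019), and we learn it by sample compression (Littlestone and Warmuth, 1986). The admissible words of Section 3.1 resemble the eluder sequences of Russo and Van Roy (2013). The tower of graphs in Section 5.2 is the standard tower of mod-2 homology covers, used for example by Arzhantseva et al. (2012). Its tree-like behavior belongs to the theory of profinite trees (Gildenhuys and Ribes, 1978), and Otto (2012) developed related finite substitutes for tree-like gluing. Our contribution is the learning problem built on this tower, its compression scheme, and the consequences.

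## 2. Preliminaries

All spaces are standard Borel, and all maps are Borel. We write $[n]=\{1,\dots,n\}$ and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

### 2.1. Mixing and Singular Sequences

A *source* is a stationary sequence $\mathbf X=\{X_t\}_{t\in\mathbb Z}$ in a space $\mathcal X$. Its marginal is denoted by $\pi$. For $t\in\mathbb Z^m$, let $\mu_t$ be the law of $(X_{t_1},\dots,X_{t_m})$.

**Definition 1** *The Cesàro coefficients of a source are*
$$\bar\beta(k)=\|\bar\mu_k-\pi^2\|,\qquad\text{where }\ \bar\mu_k=\frac1k\sum_{i=1}^k\mu_{(0,i)}.$$

For a Markov source with kernel $Q$, we put $\bar Q_k=k^{-1}\sum_{i=1}^kQ^i$. Its usual β-mixing coefficients are $\beta(k)=\|\mu_{(0,k)}-\pi^2\|$, and it is β-mixing if $\beta(k)\to0$.

**Lemma 2** *(Berbee, 1979; see Bradley, 2005, Section 3.2) For an ergodic aperiodic Markov source, either $\beta(k)\to0$ or $\beta(k)=1$ for all $k$.*

For such a source, β-mixing is therefore equivalent to $\bar\beta(k)\to0$. The averaging allows us to treat periodic and nearly periodic chains as well.

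**Definition 3** *A source is singular of order $m$ if $\mu_t$ and $\pi^m$ are mutually singular for every $t\in\mathbb Z^m$.*

### 2.2. Learning Setting

A problem $\Pi$ consists of a hypothesis space $\mathcal H$, an instance space $\mathcal Z$ and a loss $l:\mathcal H\times\mathcal Z\to[0,1]$. The risk under a distribution $P$ is $R(h)=E_{z\sim P}[l(h,z)]$, and $\hat R_S(h)$ is the empirical risk on a sample $S$. Algorithms return elements of $\mathcal H$ and may be randomized. The excess risk of an algorithm $\mathscr A$ is $E[R(\mathscr A_S)]-\inf_hR(h)$. An ERM is an algorithm that minimizes $\hat R_S$.

**Definition 4** *A problem is learnable if some algorithm has excess risk at most $\epsilon_{con}(n)\to0$ on $n$ i.i.d. instances, for every $P$.*

A source generates data through an unknown map $f:\mathcal X\to\mathcal Z$. The sample is $f(X_1),\dots,f(X_n)$, and $P=\pi\circ f^{-1}$. Quantifying over $f$ is natural, because any class of sequences defined by upper bounds on the usual mixing coefficients is closed under such maps.

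**Definition 5** *A family $\mathcal M$ of sources preserves learnability if every learnable problem has an algorithm that sees only the sample and whose excess risk tends to zero uniformly over $\mathbf X\in\mathcal M$ and $f$.*

Our lower bounds hold for stronger algorithms. An *informed* algorithm knows the law of $\mathbf X$ and also sees $X_1,\dots,X_n$. We write $\mathcal E_n(\Pi,\mathbf X)$ for the infimum, over informed algorithms, of the supremum over $f$ of the excess risk.

The following thinning bound is standard.

**Proposition 6** *Let a problem be learnable with rate $\epsilon_{con}$, and let $n\ge sk$. One algorithm, seeing only the sample, has excess risk at most $\epsilon_{con}(s)+s\bar\beta(k)$ for every Markov source and every $f$.*

**Proof:** Select $s$ times with independent gaps uniform on $[k]$. The selected states form a stationary chain with kernel $\bar Q_k$. Replacing its transitions one at a time by draws from $\pi$ shows that their law is within $s\bar\beta(k)$ of $\pi^s$. Run the i.i.d. algorithm on the selected instances. ■

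## 3. Sufficient and Necessary Condition for Preserving Learnability

### 3.1. Separation

We need a measure of how sharply a fresh point can be told apart from the points of the sample.

**Definition 7** *A test of order $m$ on $\mathcal X$ consists of sets $W_k\subseteq\mathcal X^k$ for $0\le k\le m$, where $W_0$ contains the empty word. Their elements are called admissible words.*

- *A finite set $\kappa\subseteq\mathcal X$ is a cluster if no admissible word of length $m$ has all its letters in $\kappa$.*
- *A point $x$ is far from a cluster $\kappa$ if $wx$ is admissible for every admissible word $w$ with letters in $\kappa$.*

*Let $Y\sim\pi$ be independent of $\mathbf X$. The separation of the source is*
$$\Delta_m(n,\mathbf X)=\sup_W\ \Pr\big[\{X_1,\dots,X_n\}\text{ is a cluster and }Y\text{ is far from it}\big].$$

For example, take a graph on $\mathcal X$ with a loop at every vertex. Let $W_1=\mathcal X$, and let $W_2$ consist of the non-adjacent pairs. Clusters are then cliques, and a point is far from a clique if it has no neighbor in it.

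Letters may repeat. Hence a point $x$ that is far from $\kappa$ does not belong to $\kappa$, since otherwise the words $x,xx,\dots,x^m$ would all be admissible.

### 3.2. Main Results

Put
$$\epsilon_k(n)=\frac kn+\sqrt{\frac{k\ln(n+1)}{2n}}.$$
Our central result turns separation into a lower bound for a fixed learnable problem. It is proved in Section 5.2.

**Theorem 8** *For every $m\ge1$ there are learnable problems $\Pi_m$ and $\Pi'_m$ such that, for either problem, every source and every $n$,*
$$\mathcal E_n(\Pi,\mathbf X)\ge\tfrac12\Delta_m(n,\mathbf X).$$
*This holds even if $f$ is restricted to maps for which the optimal risk is zero. Moreover:*

- *$\Pi_m$ has zero-one loss, and a deterministic symmetric ERM learns it with rate $\epsilon_{m+1}(n)$;*
- *$\Pi'_m$ has countable instance and hypothesis spaces.*

The first problem has a good rate. The second shows that the failure is not a matter of measurability; we claim no polynomial rate for it. Section 5.3 bounds the separation in two cases, with the following results.

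**Theorem 9** *If $\mathbf X$ is singular of order $m$, then $\mathcal E_n(\Pi_m,\mathbf X)\ge1/2$ for all $n$, and likewise for $\Pi'_m$. Thus no singular source preserves learnability.*

**Theorem 10** *For every Markov source and every $n$,*
$$\mathcal E_n(\Pi_2,\mathbf X)\ge\tfrac12-192\,\big(1-\bar\beta(3n)\big),$$
*and likewise for $\Pi'_2$.*

Theorem 10 needs no reversibility, and it applies to finite chains. Let $t(\delta)=\min\{k:\bar\beta(k)\le\delta\}$. Since $\epsilon_3(1000)<1/8$, Theorem 10 and Proposition 6 give the next statement.

**Corollary 11** *For every Markov source, the least $n$ with $\mathcal E_n(\Pi_2,\mathbf X)\le1/4$ satisfies*
$$\tfrac13\,t(767/768)\le n\le1000\,t(1/8000).$$

For a finite chain the two mixing times in this corollary may be far apart. The qualitative characterization, proved in Section 5.4, has no such gap.

**Theorem 12** *For a family $\mathcal M$ of Markov sources, the following are equivalent:*

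*(a) $\mathcal M$ preserves learnability;*

*(b) $\sup_{\mathbf X\in\mathcal M}\mathcal E_n(\Pi_2,\mathbf X)\to0$;*

*(c) $\sup_{\mathbf X\in\mathcal M}\bar\beta(k)\to0$.*

*One may replace $\Pi_2$ by $\Pi'_2$. In particular, an ergodic aperiodic Markov source preserves learnability if and only if it is β-mixing.*

Every learnable problem has a randomized algorithm that is uniformly stable and asymptotically minimizes the empirical risk on every sample (Shalev-Shwartz et al., 2010). Theorem 12 therefore shows that the stability criterion of Gao et al. (2016) cannot extend to any ergodic aperiodic chain that is not β-mixing. This includes the chain of Example 1, which is reversible, has a spectral gap and preserves uniform convergence.

## 4. Non-Markov Sources

Theorem 9 does not use the Markov property. It has a partial converse for informed algorithms, proved in Section 5.5.

**Theorem 13** *Let $\mathbf X$ be ergodic. Suppose that for every $m$ and every $A\subseteq\mathcal X^m$ with $\pi^m(A)>0$, some $t\in\mathbb Z^m$ has $\mu_t(A)>0$. Then $\mathcal E_n(\Pi,\mathbf X)\to0$ for every learnable problem $\Pi$.*

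By the Feldman–Hájek theorem, two Gaussian measures on $\mathbb R^d$, with $d\le\infty$, are either equivalent or mutually singular (Bogachev, 1998). Applying this to $\mu_t$ and $\pi^m$ shows that Theorems 9 and 13 cover all ergodic Gaussian sources.

**Corollary 14** *For an ergodic Gaussian source in $\mathbb R^d$, with $d\le\infty$, we have $\mathcal E_n(\Pi,\mathbf X)\to0$ for every learnable $\Pi$ if and only if the source is not singular of any order.*

Example 2 shows that the implication (b)⇒(c) of Theorem 12 needs the Markov property.

## 5. Detailed Proofs and Examples

We first record the usual compression bound in the form that we need.

**Lemma 15** *Let $r$ map sequences of at most $k$ instances to hypotheses. Suppose that $\mathscr A_S$ always equals $r(\sigma)$ for some such sequence $\sigma$ from $S$. For $n$ i.i.d. instances, $E[R(\mathscr A_S)-\hat R_S(\mathscr A_S)]\le\epsilon_k(n)$.*

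**Proof:** There are at most $(n+1)^k$ sequences of indices. For each of them, the selected instances contribute at most $k/n$ to $R-\hat R_S$. Conditionally on these instances, the remaining contribution is centered and sub-Gaussian with variance proxy $1/(4n)$. The expected maximum of $N$ such variables is at most $\sqrt{\ln N/(2n)}$. ■

### 5.1. Examples

For a countable class $\mathcal G$ of $[0,1]$-valued functions and independent random signs $s_t$, let
$$\mathfrak R_n(\mathcal G)=\sup_{x_1,\dots,x_n}E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{t=1}^n s_tg(x_t)\Big|.$$

**Example 1** *Let $X_t\in\mathbb R^d$, with $d\le\infty$, have independent centered Gaussian coordinate sequences, each with covariance $5^{-|s-t|}$. This is a reversible Markov chain with spectral gap $4/5$. For every $\mathcal G$ and every $d$,*
$$E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{t=1}^ng(X_t)-\pi g\Big|\le4\,\mathfrak R_n(\mathcal G).\tag{1}$$
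*Nevertheless, for $d=\infty$ we have $\mathcal E_n(\Pi_2,\mathbf X)\ge1/2$ for all $n$. For finite $d\to\infty$, excess risk $1/4$ on $\Pi_2$ requires $\Theta(\ln d)$ instances.*

**Proof:** The matrix $\Sigma=(5^{-|s-t|})_{s,t\in[n]}$ has off-diagonal row sums at most $1/2$, so its spectrum lies in $[1/2,3/2]$. In each coordinate take independent centered Gaussian vectors $\xi,\zeta,\zeta'$ with covariances $\Sigma-I/2$, $I/2$ and $3I/2-\Sigma$. Then $X=\xi+\zeta$ has the law of the chain, while $X'=\xi+\zeta'$ is i.i.d.

Since $\zeta_t$ and $\zeta'_t$ have the same law,
$$M_t(g):=E[g(X_t)\mid\xi]=E[g(X'_t)\mid\xi].$$
Given $\xi$, the $X_t$ are independent. Symmetrization thus bounds $E\sup_g|n^{-1}\sum_t(g(X_t)-M_t(g))|$ by $2\mathfrak R_n$. Jensen's inequality and symmetrization for $X'$ bound $E\sup_g|n^{-1}\sum_tM_t(g)-\pi g|$ by $2\mathfrak R_n$. This proves (1).

For $d=\infty$, the average of the coordinatewise products of $X_s$ and $X_t$ converges almost surely to $5^{-|s-t|}$. Under $\pi^2$ it converges to zero. The source is singular of order two, and Theorem 9 applies.

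For finite $d$, apply Chebyshev's inequality to the set $\{\langle x,y\rangle\ge d^{2/3}\}$. It gives $1-\bar\beta(k)\le3d^{-1/3}$ whenever $5^k\le d^{1/3}/2$. Conversely, the mutual information of $X_0$ and $X_k$ is $-\frac d2\ln(1-25^{-k})$. Pinsker's inequality gives $\beta(k)\le\sqrt d\,5^{-k}$, so $\bar\beta(k)=O(\ln d/k)$. Corollary 11 completes the proof. ■

**Example 2** *There is a source with $\bar\beta(k)\ge0.98$ for all $k$, from which informed algorithms can learn every learnable problem.*

**Proof:** In Example 1 with $d=\infty$, replace each state by a fresh draw from $\pi$, independently with probability $0.01$. The result is ergodic, being a factor of the product of a mixing process and an i.i.d. process. Each pair of distinct times keeps a singular component of mass $0.99^2$. For distinct $t_1,\dots,t_m$ we have $\mu_t\ge0.01^m\pi^m$, so Theorem 13 applies. ■

### 5.2. Proof of Theorem 8

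The idea is easiest to see on a tree whose edges are labelled by clusters. The unknown is a vertex $\omega$. An instance with letter $x$ reveals $\omega$ only up to moves along edges whose labels contain $x$. A sample forming a cluster $\kappa$ then cannot distinguish the two ends of a $\kappa$-edge. We arrange that no hypothesis serves far letters at both ends. An infinite tree has no uniform distribution on its vertices, so we replace it by a tower of finite graphs.

**The tower.** Fix a test of order $m$ on a finite alphabet $V$, and let $F$ be the free group generated by its clusters. For a finite quotient $G_i=F/N_i$, let $\Gamma_i$ be the Cayley multigraph. It has one edge $(g,\kappa)$ from $g$ to $g\kappa$ for each $g\in G_i$ and each cluster $\kappa$. Walks may traverse edges in either direction.

Put $N_0=F$. Let $N_{i+1}$ consist of the elements of $N_i$ whose closed walk in $\Gamma_i$ traverses every edge an even number of times. This condition depends neither on the representing word nor on the starting vertex. The subgroup $N_{i+1}$ has finite index, since it is the kernel of the edge-parity homomorphism on $N_i$. It is normal in $F$, since conjugation translates the closed walk and adds a path traversed twice.

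We call $i$ the *level*. Vertices, edges and walks project to lower levels, and projection preserves labels. Let $G_\infty$ be the inverse limit of the $G_i$, which is a compact metrizable group. The projection of a group element $\rho$ to level $i$ is $\rho_i$. A walk in $\Gamma_i$ "from $\rho$" starts at $\rho_i$.

**Lemma 16** *Take a nonempty family of walks in $\Gamma_{i+1}$ with the same endpoints. Their projections to $\Gamma_i$ traverse each edge with the same parity. Moreover, some walk in $\Gamma_i$ joins the projected endpoints using only edges that occur in every projection.*

**Proof:** One walk followed by the reverse of another spells an element of $N_{i+1}$, which proves the first claim. The edges of odd parity thus occur in every projection. If the projected endpoints differ, they are the only vertices of odd degree in the graph formed by these edges, so they lie in the same component. If they coincide, take the trivial walk. ■

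**Points and acceptance.** Fix a height $L\le\infty$. For $x\in V$ and $\omega\in G_L$, the *point* $u=\langle x,\omega\rangle$ consists of the letter $x$ and the blocks $B_i(u)$, for all finite $i\le L$. The *block* $B_i(u)$ is the connected component of $\omega_i$ in the spanning subgraph of $\Gamma_i$ whose edge labels contain $x$. The point records nothing else about $\omega$, so
$$\langle x,\omega\rangle=\langle x,\omega\kappa\rangle\qquad\text{whenever }x\in\kappa.\tag{2}$$

The *forbidden set* $D_i(u)$ consists of the edges of $\Gamma_i$ that have an endpoint in $B_i(u)$ and a label from which $x$ is far. No edge of $B_i(u)$ is forbidden for $u$. Projection maps blocks into blocks and forbidden sets into forbidden sets.

A walk at level at least $j$ is *$(u,j)$-free* if its projection to level $j$ has no edge in $D_j(u)$. It is then also $(u,j')$-free for every $j'\ge j$ up to its own level. Walks inside a block of $u$ are always free for $u$.

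A *window* is an integer interval $I=[j,J]$ with $0\le j<J\le L$ and $J$ finite. For $\rho\in G_L$, we say that $(\rho,I)$ *accepts* $u$ if $\Gamma_J$ has a $(u,j)$-free walk from $\rho$ to a vertex of $B_J(u)$. Such a walk then exists to every vertex of $B_J(u)$. Acceptance persists when the window shrinks. The trivial walk shows that $(\omega,I)$ accepts $\langle x,\omega\rangle$ for all $x$ and $I$.

**Lemma 17 (Exclusion)** *If $x$ is far from $\kappa$, then no $(\rho,I)$ accepts both $\langle x,\omega\rangle$ and $\langle x,\omega\kappa\rangle$.*

**Proof:** Write $I=[j,J]$. The edge $e=(\omega_j,\kappa)$ is forbidden for both points. Two accepting walks would give a walk in $\Gamma_{j+1}$ from $\omega$ through $\rho$ to $\omega\kappa$ whose projection to level $j$ avoids $e$. The one-step walk from $\omega$ to $\omega\kappa$ projects to a single traversal of $e$. This contradicts Lemma 16. ■

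**Compression.** Let $T$ be a nonempty finite set of points, all accepted by $(\rho,I)$, where $I=[j,J]$. We seek at most $m$ points of $T$ that determine a substitute for $\rho$.

For a sequence $\sigma=(u_1,\dots,u_k)$ from $T$, define the subgraph $C_i(\sigma)$ and the set $U_i(\sigma)$ by
$$C_i(\sigma)=\bigcap_{s\le k}B_i(u_s),\qquad U_i(\sigma)=\{v\in T:\ C_i(\sigma)\text{ has an edge in }D_i(v)\}.$$
For the empty sequence, $C_i(\sigma)=\Gamma_i$. Three facts follow from the definitions.

- **(F1)** $U_{i+1}(\sigma)\subseteq U_i(\sigma)$.
- **(F2)** An edge of $C_i(\sigma)$ that lies in $D_i(v)$ has an endpoint in $C_i(\sigma v)$.
- **(F3)** If the letters of $\sigma$ form an admissible word and $v\in U_i(\sigma)$, then the letters of $\sigma v$ form an admissible word. In particular, $\sigma v$ has length at most $m$.

For (F3), the label of the witnessing edge is a cluster that contains every letter of $\sigma$, and the letter of $v$ is far from it.

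We call $\sigma$ *reachable in* $[a,b]$ if, for each $u\in T$, the graph $\Gamma_b$ has a $(u,a)$-free walk from $\rho$ to a vertex of $C_b(\sigma)$. The walk and its endpoint may depend on $u$. Reachability persists when the window shrinks, and the empty sequence is always reachable. A window $[a,b]$ is *inside* $I$ if $j\le a<b<J$.

**Lemma 18 (Stopping)** *Let $\sigma$ be reachable in $I$, let $[a,b]$ be inside $I$, and suppose that $U_a(\sigma)=\emptyset$. If $\rho'_{b+1}$ is a vertex of $C_{b+1}(\sigma)$, then $(\rho',[a,b])$ accepts every point of $T$.*

**Proof:** Fix $u\in T$. Reachability gives a $(u,j)$-free walk in $\Gamma_{b+1}$ from $\rho$ to a vertex $y$ of $C_{b+1}(\sigma)$. Join $\rho'_{b+1}$ to $y$ inside each block $B_{b+1}(u_s)$. Lemma 16 then gives a walk from $\rho'$ to $y$ inside $C_b(\sigma)$. If $\sigma$ is empty, such a walk exists by connectivity.

This walk is $(u,a)$-free because $U_a(\sigma)=\emptyset$. At level $b$, follow it by the free walk from $y$ back to $\rho$, and then by an accepting walk from $\rho$ to $B_b(u)$. ■

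Call a window $[a,b]$ inside $I$ *bad for* $\sigma$ if $U_a(\sigma)\ne\emptyset$ and no $v\in U_a(\sigma)$ makes $\sigma v$ reachable in $[a,b]$.

**Lemma 19 (Extension)** *If $\sigma$ is reachable in $I$, then there are at most $|T|$ pairwise disjoint bad windows.*

**Proof:** We first prove a claim.

*Claim.* Let $[a,b]$ be bad and let $v\in U_{b+1}(\sigma)$. There is $w\in U_a(\sigma)$ with the following property: for every walk in $\Gamma_{b+1}$ from $\rho$ to $C_{b+1}(\sigma v)$, the projection to level $a$ contains an edge of $C_a(\sigma)$ that lies in $D_a(w)$.

By (F1) and badness, $\sigma v$ is not reachable in $[a,b]$. Choose $w\in T$ such that no walk in $\Gamma_b$ from $\rho$ to $C_b(\sigma v)$ is $(w,a)$-free. Let $\gamma$ be a walk in $\Gamma_{b+1}$ from $\rho$ to a vertex $y$ of $C_{b+1}(\sigma v)$. Such walks exist by (F2).

Since $\sigma$ is reachable in $I$, there is a $(w,j)$-free walk $\gamma'$ in $\Gamma_{b+1}$ from $\rho$ to $C_{b+1}(\sigma)$. For each entry $u_s$ of $\sigma$, extend $\gamma'$ to $y$ inside $B_{b+1}(u_s)$, and call the result $\gamma_s$. Apply Lemma 16 to $\gamma$ and all the $\gamma_s$. The resulting walk in $\Gamma_b$ ends in $C_b(\sigma v)$, so it has an edge $e$ that projects into $D_a(w)$.

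The edge $e$ lies on the projection of each $\gamma_s$, but not on the projection of $\gamma'$. Hence it lies in every $B_b(u_s)$, and so in $C_b(\sigma)$. It also lies on the projection of $\gamma$. Projecting $e$ to level $a$ proves the stated property and shows that $w\in U_a(\sigma)$. The claim follows.

Now let $M=|T|$. Suppose that $[a_0,b_0],\dots,[a_M,b_M]$ are bad, ordered so that $b_r+1\le a_{r-1}$. Choose $v_0\in U_{a_0}(\sigma)$. By (F1), we may apply the claim to $[a_r,b_r]$ and $v_{r-1}$ for $r=1,\dots,M$, obtaining $v_r\in U_{a_r}(\sigma)$. Some point repeats, say $v_p=v_q=v$ with $p<q$.

By (F2), $C_{a_p}(\sigma v)$ has a vertex, and this vertex lies in $B_{a_p}(v)$. Since $v$ is accepted, there is a $(v,j)$-free walk $\gamma$ in $\Gamma_{a_p}$ from $\rho$ to it. By the claim, the projection of $\gamma$ to level $a_{p+1}$ has an edge of $C_{a_{p+1}}(\sigma)$ in $D_{a_{p+1}}(v_{p+1})$. By (F2), an initial segment of that projection ends in $C_{a_{p+1}}(\sigma v_{p+1})$.

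Apply the claim to this segment, and continue down the windows. At level $a_q$ we find an edge of the projection of $\gamma$ in $D_{a_q}(v_q)=D_{a_q}(v)$. This contradicts the freeness of $\gamma$. ■

**The problem $\Pi_m$.** Up to renaming letters, there are countably many tests of order $m$ on finite alphabets. Each gives a *component*, whose instances are its points of height $\infty$ and whose hypotheses are the elements of its group $G_\infty$. Both sets are compact subsets of countable products of finite sets. Let $\mathcal Z$ and $\mathcal H$ be the disjoint unions over all components.

Put $l(\rho,u)=0$ if $\rho$ and $u$ belong to the same component and, for some $j$, the pair $(\rho,[j,J])$ accepts $u$ for every $J>j$. Otherwise put $l(\rho,u)=1$. Acceptance in one window depends on finitely many coordinates, so $l$ is Borel.

**Lemma 20** *A deterministic symmetric ERM learns $\Pi_m$ with rate $\epsilon_{m+1}(n)$.*

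**Proof:** Let $\rho$ have zero loss on a nonempty finite set $T$. Call $\sigma$ *eventually reachable* if, for some $j$, it is reachable in $[j,J]$ for every $J>j$. Among the eventually reachable sequences with admissible letters, choose a longest one, $\sigma$. It has length at most $m$. Choose $j$ so large that, in every window $[j,J]$, the sequence $\sigma$ is reachable and all of $T$ is accepted.

Suppose that $U_a(\sigma)\ne\emptyset$ for every $a\ge j$. By (F3) and maximality, no $\sigma v$ with $v\in U_a(\sigma)$ is eventually reachable. Thus for each $a\ge j$ there is $b>a$ such that none of these sequences is reachable in $[a,b]$. For large $J$ we obtain $|T|+1$ disjoint bad windows inside $[j,J]$, contrary to Lemma 19. Hence $U_a(\sigma)=\emptyset$ for some $a\ge j$.

Every $C_i(\sigma)$ has a vertex, by reachability. By compactness, the closed set
$$\{\rho'\in G_\infty:\ \rho'_i\in C_i(\sigma)\text{ for all }i\}$$
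is nonempty. By Lemma 18, each of its elements accepts all of $T$ in every window $[a,b]$, and so has zero loss on $T$.

Let $r(u_0,\sigma)$ be the lexicographically least element of this set, where the extra point $u_0$ only names the component. When this is undefined, let $r$ return a fixed hypothesis. The map $r$ is Borel, because a vertex at level $i$ extends to an element of the set exactly when it has a preimage in $C_{i'}(\sigma)$ for every $i'\ge i$.

Let $\mathscr A_S$ minimize the empirical risk among the values of $r$ on sequences of at most $m+1$ sample points, breaking ties by a fixed Borel order. Taking $T$ to be the sample points on which an empirical minimizer has zero loss shows that $\mathscr A$ is an ERM. (If there are no such points, every hypothesis is an empirical minimizer.) Therefore $E[\hat R_S(\mathscr A_S)]\le\inf_hR(h)$, and Lemma 15 gives the rate. ■

**The problem $\Pi'_m$.** Number the finite tests by $c=1,2,\dots$. For test $c$, fix a rooted tree of windows of depth $c$, in which each non-leaf window has $c$ pairwise disjoint children inside it. Such a tree exists if the root window is long enough. Let $L$ be the top of the root window. The instances of component $c$ are the points of height $L$.

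A hypothesis $h$ specifies a component $c$, a depth $0\le d\le c$, and an element $\rho_I\in G_L$ for each window $I$ of depth $d$. Let $p(h,u)$ be the fraction of these windows for which $(\rho_I,I)$ accepts $u$. Points of other components are never accepted. Define
$$l(h,u)=1-(1-d/c)\,p(h,u).$$
Each component has finitely many instances and hypotheses. We call $1-R(h)$ the *gain* of $h$, and write $p(h)=E_{u\sim P}[p(h,u)]$.

**Lemma 21** *The problem $\Pi'_m$ is learnable.*

**Proof:** Let $S$ be an i.i.d. sample of size $M$. Fix a component $c>M^2$ and a depth $d'\ge1$. For a window $I'=[a',b']$ of that depth, let $r_{I'}(\sigma)$ be a fixed element of $G_L$ that projects into $C_{b'+1}(\sigma)$, or the identity if this is undefined. Among its values on sequences of at most $m$ points of $S$, choose one that accepts the most sample points in the window $I'$. These choices define a hypothesis $\hat h_{c,d'}$.

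Let $h$ have component $c$ and depth $d\le d'-m-1$. We claim that
$$E[p(\hat h_{c,d'})]\ge p(h)-\frac{m+1}M-\epsilon_m(M).\tag{3}$$

Fix $S$ and a window $I$ of depth $d$. Let $T$ be the set of sample points accepted by $(\rho_I,I)$, which we may assume nonempty. Descend from $I$ through uniformly random children to a window $I'$ of depth $d'$. We maintain a sequence $\sigma$, initially empty, that has admissible letters and is reachable in the current window.

By Lemma 19, the next child $[a,b]$ is bad with probability at most $M/c\le1/M$. Suppose that it is not bad.

- If $U_a(\sigma)\ne\emptyset$, we extend $\sigma$ to a sequence reachable in the child. By (F3), this happens at most $m$ times.
- If $U_a(\sigma)=\emptyset$, we stop. By (F1) and Lemma 18, the pair $(r_{I'}(\sigma),I')$ accepts all of $T$.

Thus, with probability at least $1-(m+1)/M$, the element chosen for $I'$ accepts at least as many sample points as $(\rho_I,I)$. Average over $I$ and $S$, and apply Lemma 15 separately to each $I'$. This proves (3).

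Now form a list of hypotheses. It contains all hypotheses of the components $c\le M^2$. For each larger component that occurs in $S$, it contains $\hat h_{c,d'}$ for the grid of depths $d'=\lfloor ic/M\rfloor$, $i\in[M]$. Its size is bounded by a function of $M$.

Consider any $h$ with $c>M^2$. If $d+m+1>c$, its gain is at most $(m+1)/M$. Otherwise some grid depth satisfies $d'\ge d+m+1$ and $(d'-d)/c\le(m+3)/M$. If component $c$ has probability $q$, its possible absence from $S$ costs at most $q(1-q)^M\le1/M$ in expected gain. With (3), we obtain
$$E\Big[\min_{h'\text{ in the list}}R(h')\Big]\le\inf_hR(h)+\frac{2m+5}M+\epsilon_m(M).$$
Finally, minimize the empirical risk over the list on $n-M$ fresh instances, and let $M$ tend to infinity slowly enough with $n$. ■

**Lemma 22** *Both problems satisfy $\mathcal E_n(\Pi,\mathbf X)\ge\Delta_m(n,\mathbf X)/2$, using only maps with optimal risk zero.*

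**Proof:** Fix a test on $\mathcal X$ whose event in Definition 7 has probability $p$, and fix $\delta>0$. The event is determined by whether finitely many random words, with letters among $X_1,\dots,X_n,Y$, are admissible. Approximate each $W_k$ by a finite union of rectangles, in the sum of the laws of the relevant words. We obtain a map $q:\mathcal X\to V$ to a finite alphabet, and a test on $V$, such that the event
$$\mathcal B=\big\{\kappa:=\{q(X_1),\dots,q(X_n)\}\text{ is a cluster and }q(Y)\text{ is far from }\kappa\big\}$$
has probability at least $p-\delta$.

In the component of this test, draw $\omega$ from the Haar probability measure of $G_L$, independently of everything else. Put $f_\omega(x)=\langle q(x),\omega\rangle$. The hypothesis $\omega$, taken at depth zero in $\Pi'_m$, has risk zero.

Condition on $X_1,\dots,X_n,Y$ and on the randomness of the algorithm, and suppose that $\mathcal B$ holds. The substitution $\omega\mapsto\omega\kappa$ preserves Haar measure. By (2) it leaves the input of the algorithm unchanged, and hence also its output $h$. Lemma 17 gives
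$$l(h,f_\omega(Y))+l(h,f_{\omega\kappa}(Y))\ge1.$$
For $\Pi_m$ this uses a common window for the two points, and for $\Pi'_m$ it follows by averaging over windows.

The conditional expected loss is therefore at least $1/2$. Some fixed $\omega$ then gives excess risk at least $(p-\delta)/2$. Let $\delta\to0$ and take the supremum over tests. ■

Lemmas 20, 21 and 22 prove Theorem 8.

### 5.3. Proof of Theorems 9 and 10

Let the source be singular of order $m$. Choose $W_m$ with $\pi^m(W_m)=1$ and $\mu_t(W_m)=0$ for all $t\in[n]^m$. For $k=m-1,\dots,0$, put
$$W_k=\big\{w\in\mathcal X^k:\ \pi\{x:wx\in W_{k+1}\}=1\big\}.$$
By Fubini's theorem each $W_k$ has full measure, so the empty word is admissible. The sample is almost surely a cluster. It contains finitely many admissible words, and each of them almost surely stays admissible when $Y$ is appended. Hence $\Delta_m(n,\mathbf X)=1$, and Theorem 9 follows from Theorem 8. ■

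For Theorem 10, it suffices to prove
$$\Delta_2(n,\mathbf X)\ge1-384\,\big(1-\bar\beta(3n)\big).\tag{4}$$
Choose $O\subseteq\mathcal X^2$ with $\bar\mu_{3n}(O^c)+\pi^2(O)=1-\bar\beta(3n)$. Let $Q^*$ be the kernel of the reversed chain, and define
$$\phi(x,y)=\big(\bar Q^*_n(x,\cdot)\otimes\bar Q_n(y,\cdot)\big)(O).$$
Take $W_1=\mathcal X$ and $W_2=\{(x,y):\phi(x,y)<1/2\text{ and }\phi(y,x)<1/2\}$.

*The sample is usually a cluster.* Define
$$\Xi=\min\Big\{1,\ \frac1{n^2}\sum_{-n<a<n}\ \sum_{i=1}^{3n}\mathbf 1\big[(X_a,X_{a+i})\notin O\big]\Big\}.$$
Then $E[\Xi^2]\le E[\Xi]\le6\bar\mu_{3n}(O^c)$. For $1\le s\le t\le n$, the Markov property gives
$$1-\phi(X_s,X_t)=\frac1{n^2}\sum_{i,i'\in[n]}\Pr\big[(X_{s-i},X_{t+i'})\notin O\mid X_s,\dots,X_t\big]\le E[\Xi\mid X_s,\dots,X_t].$$
It also gives
$$E[\Xi\mid X_s,\dots,X_t]=E\big[\,E[\Xi\mid X_{\le t}]\mid X_{\ge s}\big].$$
Apply Doob's $L^2$ inequality first in $t$ and then in $s$, as in Cairoli (1970). The maximum of these conditional expectations has second moment at most $16E[\Xi^2]$. Therefore $\phi(X_s,X_t)\ge1/2$ for all $s\le t$, except with probability at most $384\,\bar\mu_{3n}(O^c)$. In that case the sample is a cluster.

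*The fresh point is usually far.* Put $\psi(x,y)=\bar Q_n(y,\{y':(x,y')\in O\})$ and $\Xi'=n^{-1}\sum_{-n<a<n}\psi(X_a,Y)$. Then $E[\Xi']\le2\pi^2(O)$, and for $s\in[n]$,
$$\phi(X_s,Y)\le E[\Xi'\mid X_{\ge s},Y].$$
Doob's maximal inequality gives $\Pr[\max_s\phi(X_s,Y)\ge1/2]\le4\pi^2(O)$. Reversing time gives the same bound for $\phi(Y,X_s)$.

The total failure probability is at most $384\,\bar\mu_{3n}(O^c)+8\pi^2(O)$, which proves (4). ■

### 5.4. Proof of Theorem 12

Proposition 6 gives (c)⇒(a), and (a)⇒(b) holds because $\Pi_2$ is learnable. Assume (b), and put $e(n)=\sup_{\mathcal M}\mathcal E_n(\Pi_2,\mathbf X)$. The proof for $\Pi'_2$ is identical.

*Step 1: a uniform ergodic theorem.* We show that
$$\chi(k):=\sup_{\mathcal M}\ \sup_{0\le g\le1}\|\bar Q_kg-\pi g\|_{L^1(\pi)}\to0.$$
Let $\phi=\bar Q_kg$, and suppose that $d=\|\phi-\pi\phi\|_{L^1(\pi)}>0$. The sets $A_\pm=\{\pm(\phi-\pi\phi)\ge d/4\}$ both have measure at least $d/4$. Since $|Q\phi-\phi|\le1/k$,
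$$E\big[(\phi(X_1)-\phi(X_0))^2\big]=2\pi\big(\phi\cdot(\phi-Q\phi)\big)\le2/k.$$
By Markov's inequality, the sample starts in $A_-$ and never enters $A_+$ with probability at least $d/4-(2n/d)\sqrt{2/k}$.

For the test $W_1=A_+$, $W_2=A_+^2$, such a sample is a cluster, and every point of $A_+$ is far from it. Theorem 8 gives $e(n)\ge d^2/32-(n/4)\sqrt{2/k}$. Thus
$$\chi(k)^2\le32e(n)+8n\sqrt{2/k}\qquad\text{for all }n,$$
and so $\chi(k)\to0$.

*Step 2: a common component.* Choose $n_0$ with $e(n_0)\le1/4$, and put $k_0=3n_0$ and $\eta=1/768$. By Theorem 10, every chain in $\mathcal M$ has $\bar\beta(k_0)\le1-\eta$. For each chain there is therefore a function $0\le\theta\le1$ with $\int\theta\,d\pi^2\ge\eta$ and
$$\bar Q_{k_0}(x,dy)\ge\theta(x,y)\,\pi(dy)\qquad\text{for almost every }x.$$

Let $K=\bar Q_k\bar Q_{k_0}$. Then $K(x,dy)\ge(\bar Q_k\theta(\cdot,y))(x)\,\pi(dy)$ for almost every $x$. Put
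$$\delta(x)=\int\big|(\bar Q_k\theta(\cdot,y))(x)-\pi\theta(\cdot,y)\big|\,\pi(dy).$$
By Step 1, $\pi\delta\le\chi(k)$. For $x,x'$ outside a null set,
$$\|K(x,\cdot)-K(x',\cdot)\|\le1-\eta+\delta(x)+\delta(x').$$

*Step 3: coupling.* Start two $K$-chains independently from $\pi$, and couple each step maximally. The probability $p_r$ that they differ after $r$ steps satisfies $p_{r+1}\le(1-\eta)p_r+2\chi(k)$. The second chain is independent of the initial state of the first. Hence
$$\|\pi(dx)K^r(x,dy)-\pi^2\|\le p_r\le(1-\eta)^r+2\chi(k)/\eta.$$

Composing with $\bar Q_N$ cannot increase this distance. The kernel $K^r$ is a mixture of powers $Q^i$ with $i\le r(k+k_0)$, and $Q^i\bar Q_N$ is within $i/N$ of $\bar Q_N$. Therefore
$$\sup_{\mathcal M}\bar\beta(N)\le(1-\eta)^r+\frac{2\chi(k)}\eta+\frac{r(k+k_0)}N.$$
Letting $N\to\infty$ and then $r,k\to\infty$ proves (c). The last assertion of the theorem follows from Lemma 2. ■

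### 5.5. Proof of Theorem 13

Fix $m$, and enumerate the $m$-tuples of positive integers as $t^1,t^2,\dots$. By assumption and stationarity, $\pi^m$ has a density $w$ with respect to $\sum_i2^{-i}\mu_{t^i}$. Write $X_{t+s}$ for the tuple $(X_{t_1+s},\dots,X_{t_m+s})$.

For $i\le k$ and $s\le N$, put $a_{i,s}=2^{-i}w(X_{t^i+s})/N$, and let $a=\sum_{i,s}a_{i,s}$. An informed algorithm with a long enough sample can select the tuple $X_{t^i+s}$ with probability $a_{i,s}/a$, choosing arbitrarily if $a=0$. For every $g:\mathcal X^m\to[0,1]$, the selected tuple $\tilde X$ satisfies
$$E[g(\tilde X)]\le E\Big[\sum_{i,s}a_{i,s}\,g(X_{t^i+s})\Big]+E|1-a|\le\pi^mg+E|1-a|.$$

By the ergodic theorem, $a$ converges in $L^1$ to $\sum_{i\le k}2^{-i}\mu_{t^i}w$ as $N\to\infty$. This number tends to one as $k\to\infty$.

Run the i.i.d. algorithm on the instances at the selected times, and let $g$ be its conditional excess risk. The selection does not depend on $f$, so $\limsup_n\mathcal E_n(\Pi,\mathbf X)\le\epsilon_{con}(m)$. Let $m\to\infty$. ■

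## 6. Conclusion

Every source that is singular of some finite order destroys the learnability of a fixed problem with a bounded compression scheme. For ergodic aperiodic Markov chains, this makes β-mixing exactly the condition under which learnability is preserved, although uniform convergence can survive without it. For ergodic Gaussian sources and informed algorithms, singularity is the only obstruction. We have not characterized general stationary sources that satisfy the hypothesis of neither Theorem 9 nor Theorem 13. We also do not know whether the hard problem can be both countable and learnable at a polynomial rate.

## References

B. Abélès, E. Clerico, and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. In *Algorithmic Learning Theory*, 2025.

T. M. Adams and A. B. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Annals of Probability*, 38(4):1345–1367, 2010.

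G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22:22–36, 2012.

S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1:44–48, 2019.

H. C. P. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam, 1979.

V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144, 2005.

R. Cairoli. Une inégalité pour martingales à indices multiples et ses applications. In *Séminaire de Probabilités IV*. Springer, 1970.

A. P. Dawid and A. Tewari. On learnability under general stochastic processes. arXiv:2005.07605, 2020.

W. Gao, X.-Y. Niu, and Z.-H. Zhou. Learnability of non-i.i.d. In *Asian Conference on Machine Learning*, 2016.

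D. Gildenhuys and L. Ribes. Profinite groups and Boolean graphs. *Journal of Pure and Applied Algebra*, 12:21–47, 1978.

S. Hanneke. Learning whenever learning is possible: Universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021.

R. Karandikar and M. Vidyasagar. Rates of uniform convergence of empirical means with mixing processes. *Statistics and Probability Letters*, 58:297–307, 2002.

N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. In *Advances in Neural Information Processing Systems 33*, 2020.

A. B. Nobel. A counterexample concerning uniform ergodic theorems for a class of functions. *Statistics and Probability Letters*, 24:165–168, 1995.

A. B. Nobel and A. Dembo. A note on uniform laws of averages for dependent processes. *Statistics and Probability Letters*, 17:169–172, 1993.

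M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *Journal of the ACM*, 59(1), 2012.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems 26*, 2013.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

I. Steinwart, D. Hush, and C. Scovel. Learning from dependent observations. *Journal of Multivariate Analysis*, 100(1):175–194, 2009.

M. Vidyasagar. *A Theory of Learning and Generalization: with Applications to Neural Networks*. Springer, 2nd edition, 2002.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22(1):94–116, 1994.
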